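\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde O}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\title{\textbf{Stochastic gradient descent destabilizes deep equilibrium models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed point of a deep equilibrium model (DEQ) often becomes harder to find as training proceeds. Analyses based on conservation laws or overparameterization do not predict this, since they keep the parameters bounded. We prove that the noise in stochastic gradient descent is enough to cause such instability, at every constant step size $\eta$. For ReLU DEQs of any width with a hidden state and a trained readout, a network that keeps beating the zero predictor on noisy labels must reach a Lipschitz constant of order $(\eta^2 t)^{1/3}$ within $t$ steps, or $(\eta^2 t)^{1/2}$ under Jacobian-free backpropagation. For multivariate linear DEQs, we find the exact almost sure asymptotics of the Jacobian from every invertible initialization. The predictor converges to the optimum while every eigenvalue diverges like $t^{1/4}$. For generic data the Jacobian also rotates forever, at constant speed in $\log t$. As a result, at a positive fraction of all training times no amount of damping makes the forward iteration or the Neumann series converge. In contrast, full-batch gradient descent on the linear model has convergent parameters at every step size.
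\end{abstract}

\section{Introduction}

A deep equilibrium model (DEQ) \citep{bai2019deep} maps an input $x$ to a solution of $z = g_\Gamma(x,z)$. It can be read as an infinitely deep weight-tied network provided that the iteration $z \leftarrow g_\Gamma(x,z)$ converges. The same stability justifies the truncated Neumann series used for backpropagation \citep{geng2021training}. \citet{bai2021stabilizing} observed that training erodes it: the longer a DEQ is trained, the more solver iterations it needs.

The theory of DEQ training suggests the opposite. Sufficiently wide networks stay contractive under gradient descent \citep{gao2022gradient,ling2023global}. For linear DEQs, \citet{dr2025} found a matrix conservation law that keeps gradient flow bounded and the implicit Jacobian invertible. They also showed that each discrete step adds a positive semidefinite term to the conserved matrix, and that these terms are summable for small full-batch steps. Our starting point is that this term has the same sign for a stochastic gradient, where it need not be summable. This leads to three questions:
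\begin{enumerate}
\item[Q1:] What happens to the Jacobian of a linear DEQ over a long training run? Is the deciding factor the step size or the noise?
\item[Q2:] Can a nonlinear DEQ with a hidden state fit noisy data by stochastic gradient descent (SGD) and remain contractive?
\item[Q3:] If stability is lost, can it be restored by damping the iteration?
\end{enumerate}
We answer Q1 with an exact asymptotic formula. The answer to Q2 is no for ReLU networks, and the answer to Q3 is generically no, already for linear models. Throughout, the step size is constant, there is no weight decay, and equilibria are computed exactly.

Section~\ref{sec:background} sets up the models. Section~\ref{sec:main} treats Q1 and Q2, and Section~\ref{sec:damping} treats Q3. The proofs are in Appendices~\ref{app:linear} and~\ref{app:relu}.

\subsection{Contributions}

\begin{itemize}
\item For linear DEQs with feedback matrix $\Gamma_2$, we prove that SGD almost surely satisfies
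\[
I-\Gamma_2(t) = \sqrt{\eta}\; t^{1/4}\,(A_\infty+o(1))\,e^{K\log t},
\]
where $A_\infty$ is invertible and $K$ generates a rotation determined by the data (Theorem~\ref{thm:sgd}). Full-batch gradient descent instead converges at every step size (Theorem~\ref{thm:gd}).
\item For ReLU DEQs, we prove that SGD can beat the zero predictor for only $O(1+\rho^3/\eta^2)$ steps before the feedback matrix leaves a ball of radius $\rho$ (Theorem~\ref{thm:relu}). The bound holds at every width, is uniform over initializations, and does not assume a realizable target.
\item We prove that for generic data the rotation defeats every damping parameter on a set of times of positive density (Theorem~\ref{thm:damping}).
\end{itemize}

\subsection{Related work}

\paragraph{Gradient descent for DEQs.} The closest work is \citet{dr2025}, whose linear model, conservation law, and discrete drift identity we use. Their convergence theorem covers full-batch steps below a threshold that depends on the initialization. \citet{kawaguchi2021theory} studies a linear DEQ whose weights are normalized to ensure well-posedness. \citet{gao2022gradient} and \citet{ling2023global} treat overparameterized ReLU models. \citet{gelphman2026} prove convergence of stochastic Jacobian-free backpropagation (JFB) \citep{fung2022jfb} in optimal control, with contractivity as an assumption.

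\paragraph{Stability of DEQs.} Stability can be imposed by the parameterization \citep{winston2020monotone,elghaoui2021implicit,sato2026} or encouraged by a penalty \citep{bai2021stabilizing}. \citet{borisevich2026} gives certified solvers beyond the contractive regime. We are not aware of an earlier proof that gradient noise forces an unconstrained DEQ out of that regime.

\paragraph{Symmetry and gradient noise.} Symmetries give conservation laws for gradient flow \citep{du2018algorithmic,marcotte2023abide}, which finite steps and noise break \citep{kunin2021neural,ziyin2024symmetry}. For scale-invariant weights, the resulting norm growth lowers the effective step size \citep{salimans2016weight,arora2019auto,cai2019quantitative}. The same mechanism makes our linear predictor converge. The analysis of \citet{arora2019auto} needs a loss that is uniformly smooth on the normalized parameters, whereas the risk of a DEQ has poles.

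\paragraph{Slow dynamics of SGD.} As $\eta\to0$, SGD drifts along a manifold of minimizers on the time scale $\eta^{-2}$ \citep{blanc2020implicit,li2022what}. It is known that anisotropic noise can make the motion circulate \citep{chaudhari2018sgd,li2022what}, and our rotation is an effect of this kind. Our results hold at fixed $\eta$, over an infinite horizon, and without initializing near a minimizer.

\subsection{Notation}

We write $\abs{\cdot}$ for the Euclidean norm, $\norm{\cdot}$ for the Frobenius norm, and $\{U,V\}=UV+VU$. The samples $(X_t,Y_t)$ are independent copies of $(X,Y)$. Conditioning on the samples before step $t$ is denoted by $\E_t$ and $\P_t$, and a quantity determined by them is called predictable. Positive constants $c,C$ may change between lines. We write $\tO(t^a)$ for a quantity that is $O(t^{a+\epsilon})$ for every $\epsilon>0$. In almost sure statements, implied constants may be random.

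\section{Background}\label{sec:background}

Let $\Gamma_1\in\R^{m\times d}$ and $\Gamma_2\in\R^{m\times m}$. The \emph{linear DEQ} of \citet{dr2025} outputs the solution of
\[
y_\Gamma(x)=\Gamma_1x+\Gamma_2\,y_\Gamma(x)
\]
and is trained on the loss $\frac12\abs{y_\Gamma(x)-y}^2$. Gradient flow conserves $(I-\Gamma_2)(I-\Gamma_2)^\top+\Gamma_1\Gamma_1^\top$. The \emph{ReLU DEQ} has a readout $\Gamma_3\in\R^{k\times m}$ and outputs
\[
\hat y=\Gamma_3z,\qquad z=g_\Gamma(x,z)\coloneqq(\Gamma_1x+\Gamma_2z)_+ .
\]
For a loss $\ell$, put $r=\nabla_{\hat y}\ell(\hat y,y)$ and let $\mathcal I=\{i:z_i>0\}$ be the active set. One step of SGD on the sample $(x,y)$ is
\begin{equation}\label{eq:relu-update}
\Gamma_1\leftarrow\Gamma_1-\eta vx^\top,\qquad
\Gamma_2\leftarrow\Gamma_2-\eta vz^\top,\qquad
\Gamma_3\leftarrow\Gamma_3-\eta rz^\top .
\end{equation}
The vector $v$ vanishes outside $\mathcal I$. Implicit differentiation, with derivative zero at the kink, solves $(I-\Gamma_2)_{\mathcal I\mathcal I}^\top v_{\mathcal I}=(\Gamma_3^\top r)_{\mathcal I}$. JFB sets $v_{\mathcal I}=(\Gamma_3^\top r)_{\mathcal I}$.

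In both models, SGD uses one fresh sample per step. If a ReLU DEQ has several equilibria, the solver may choose one as any measurable function of the past and the current input. We say that training \emph{breaks down} at step $t$ if, for a set of inputs of positive probability, the solver returns no equilibrium or the linear system for $v$ is singular.

\section{Stochastic gradient descent for deep equilibrium models}\label{sec:main}

\subsection{Linear models}

Let $X,Y$ be square integrable with $\Sigma=\E[XX^\top]\succ0$. The best linear predictor is $\Xi=\E[YX^\top]\Sigma^{-1}$, and the excess risk is $R(\Gamma)=\E\abs{y_\Gamma(X)-\Xi X}^2$.

\subsubsection{Gradient descent}

We first rule out large steps as a cause of unbounded growth.

\begin{theorem}[Full-batch gradient descent]\label{thm:gd}
Let $\eta>0$. For almost every initialization, $I-\Gamma_2(t)$ is invertible at every iterate of gradient descent on the population loss. Whenever this holds, $\sum_tR(\Gamma(t))<\infty$, and $\Gamma(t)$ converges to a global minimizer $\Gamma^\infty$ with $I-\Gamma_2^\infty$ invertible.
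\end{theorem}

The proof (Appendix~\ref{app:gd}) separates the directions in which the conserved matrix stays bounded from those in which it diverges. The updates are square summable in the former, and the effective step size vanishes in the latter.

\subsubsection{Stochastic gradient descent}

The behavior of SGD is governed by the two matrices
\[
\Lambda=(I+\Xi\Xi^\top)^{-1},\qquad
\Omega=\E\bigl[(\abs X^2+\abs{\Xi X}^2)\,(Y-\Xi X)(Y-\Xi X)^\top\bigr].
\]

\begin{theorem}[Asymptotics of the Jacobian]\label{thm:sgd}
Suppose $(X,Y)$ has a bounded density with bounded support. There is a unique pair of positive definite matrices with
\begin{equation}\label{eq:fixed}
S_\star=\{\Lambda,P_\star\},\qquad \{S_\star,P_\star\}=2\Omega .
\end{equation}
Put $K=\frac14S_\star^{-1}(P_\star\Lambda-\Lambda P_\star)$. For every $\eta>0$ and every initialization with $I-\Gamma_2(0)$ invertible, the following hold almost surely.
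\begin{enumerate}
\item SGD is well-defined, $R(\Gamma(t))=\tO(t^{-1/2})$, and $\sum_{t<T}R(\Gamma(t))\sim\tr(P_\star)\sqrt T$.
\item There is a random matrix $A_\infty$ with $A_\infty^\top A_\infty=S_\star$ such that
\begin{equation}\label{eq:spiral}
I-\Gamma_2(t)=\sqrt\eta\;t^{1/4}\,(A_\infty+o(1))\,e^{K\log t}.
\end{equation}
\end{enumerate}
The matrix $S_\star^{1/2}KS_\star^{-1/2}$ is skew-symmetric, and $K=0$ if and only if $\Omega$ commutes with $\Xi\Xi^\top$.
\end{theorem}

Thus the singular values of $(I-\Gamma_2(t))/(\eta^2t)^{1/4}$ converge to those of $S_\star^{1/2}$. The implicit equation stays well-conditioned and the predictor is consistent. However, \emph{every} eigenvalue of $\Gamma_2(t)$ has modulus of order $(\eta^2t)^{1/4}$. From some time on, the Neumann series diverges, and so does the forward iteration from every state other than the equilibrium.

The proof is in Appendices~\ref{app:one-step}--\ref{app:limit}. A stochastic step can land arbitrarily close to a singular parameter, so we first show by a determinant count that this eventually stops happening. We then identify the limit with a cubic Lyapunov function, which does not need $\Omega$ and $\Lambda$ to commute.

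\subsection{Nonlinear models with a hidden state}

Let $\mathcal L_t=\E_t[\ell(\hat y_t,Y_t)]$ be the population loss of the ReLU DEQ at step $t$. Fix $\epsilon>0$, and call step $t$ \emph{informative} if $\mathcal L_t\le\E[\ell(0,Y)]-\epsilon$. Some such condition is needed, since SGD can remain at $\Gamma_1=0$, $\Gamma_3=0$.

\begin{theorem}[Learning forces the loss of contractivity]\label{thm:relu}
Assume that
\begin{enumerate}
\item $\P(u^\top X=0)=0$ for every $u\ne0$.
\item The loss is nonnegative and differentiable in $\hat y$. Both $\ell$ and $\nabla_{\hat y}\ell$ are bounded on $\abs{\hat y}\le1$, uniformly over the labels.
\item The labels are noisy: for some $\kappa>0$ and almost every $x$, we have
\[
\P\bigl(\abs{u^\top\nabla_{\hat y}\ell(\hat y,Y)}\ge\kappa\mid X=x\bigr)\ge\kappa
\quad\text{for all $\hat y$ and all unit vectors $u$.}
\]
\end{enumerate}
Let $p=3$ for implicit differentiation and $p=2$ for JFB. For $\rho\ge1$, let $N_\rho$ count the informative steps before training breaks down or $\norm{I-\Gamma_2(t)}$ first exceeds $\rho$. There are $c,C>0$, depending only on $\epsilon$, $m$, the loss, and the data distribution, such that for every $\eta>0$ and every initialization,
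\[
\P(N_\rho\ge n)\le e^{-cn}\qquad\text{for all }n\ge C\,(1+\rho^p/\eta^2).
\]
Almost surely, if training never breaks down and all late steps are informative, then for all large $T$ and every $x$,
\[
\max_{t\le T}\;\norm{g_{\Gamma(t)}(x,\cdot)}_{\mathrm{Lip}}\ge c\,(\eta^2T)^{1/p}.
\]
\end{theorem}

The first assumption holds when the input has a density, and it still holds after appending a constant coordinate to represent biases. The other two hold for squared loss with bounded labels and $\operatorname{Cov}(Y\mid X)\succeq\sigma^2I\succ0$. They also hold for logistic loss when $\P(Y=1\mid X)$ is bounded away from $0$ and $1$.

A contractive layer has $\norm{I-\Gamma_2}\le2\sqrt m$. Hence SGD loses contractivity after $O(1+\eta^{-2})$ informative steps, and reducing the step size only postpones this. The proof (Appendix~\ref{app:relu}) uses two conservation laws per neuron. Noise increases both conserved quantities. If $\Gamma_2$ does not absorb the increase, the input and output weights must, and they then amplify each other until a single update moves $\Gamma_2$ out of the ball.

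\section{Damping and Neumann approximations}\label{sec:damping}

Damping replaces $g_\Gamma(x,z)$ by $(1-\lambda)z+\lambda g_\Gamma(x,z)$ with $\lambda>0$ \citep{geng2021training}. \citet{dr2025} show that it repairs their scalar counterexample for truncated backpropagation. For a linear DEQ, the damped Jacobian is $I-\lambda(I-\Gamma_2)$. A small $\lambda$ therefore handles large negative eigenvalues of $\Gamma_2$, but no $\lambda$ handles an eigenvalue with real part above one. The rotation in \eqref{eq:spiral} produces such eigenvalues.

\begin{theorem}[No damping restores stability]\label{thm:damping}
In the setting of Theorem~\ref{thm:sgd}, suppose $\Xi\Xi^\top$ is not a multiple of the identity. There is a Lebesgue null set $\mathcal N$ of symmetric matrices, depending only on $\Xi$, with the following property. If $\Omega\notin\mathcal N$, then almost surely there is $c>0$ such that
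\[
\bigl\{t:\ \Gamma_2(t)\text{ has an eigenvalue with real part at least }1+ct^{1/4}\bigr\}
\]
has positive lower density. At these times, the damped Jacobian has spectral radius greater than one for every $\lambda>0$. For $m\le3$, one can take $\mathcal N$ to be the matrices that commute with $\Xi\Xi^\top$.
\end{theorem}

At these times $I-\Gamma_2$ is not monotone in any inner product, so the model also lies outside the class of \citet{winston2020monotone}. The proof (Appendix~\ref{app:damping}) is topological. The normalized matrix $I-\Gamma_2(t)$ accumulates on a loop that cannot be contracted among invertible matrices, and every such loop contains a matrix with a negative eigenvalue.

\section{Conclusion}

The conservation laws that bound a DEQ under gradient flow make it grow under SGD. For ReLU networks, this rules out learning from noisy labels while staying contractive. For linear networks, we obtained the growth rate, the limiting shape, and a rotation that defeats damping.

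The results have limits. Theorem~\ref{thm:relu} concerns the Lipschitz constant rather than the spectrum, and we have not shown that its exponents are sharp. The rotation is logarithmic in time, so it is slow, and it does not obstruct a direct linear solve. We have not tested how much of the instability in large DEQs is due to this mechanism. It would be useful to determine how much weight decay is needed to offset it.

\appendix

\section{Proofs for multivariate linear DEQs}\label{app:linear}

We set $A=(I-\Gamma_2)/\sqrt\eta$ and $B=\Gamma_1/\sqrt\eta$, which makes the step size one. Write
\[
W=A^{-1}B,\quad \Delta=W-\Xi,\quad S=A^\top A,\quad H=AA^\top+BB^\top=A(I+WW^\top)A^\top,
\]
and let $s$ and $h$ be the smallest eigenvalues of $S$ and $H$. For a unit vector $u$,
\begin{equation}\label{eq:Wlarge}
1+\abs{W^\top u}^2=u^\top A^{-1}HA^{-\top}u\ge h\,u^\top S^{-1}u\ge h/(u^\top Su).
\end{equation}
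Let $f=R/2=\frac12\tr(\Delta\Sigma\Delta^\top)$. Its negative gradient with respect to $[A,B]$ is
\[
\bar G=V\,[W^\top,-I],\qquad V=A^{-\top}\Delta\Sigma .
\]
We often drop the time index and mark the next iterate by a subscript $+$.

\subsection{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

The function $\det A_t$ is rational in the initialization. It is nonzero at an invertible initialization with $\Delta=0$, since that is a fixed point. Hence it is nonzero almost everywhere, for every $t$. Along a well-defined trajectory, expanding the update $[A_+,B_+]=[A,B]+\bar G$ gives
\begin{equation}\label{eq:gd-id}
\begin{gathered}
H_+=H+\bar G\bar G^\top,\qquad S_+\succeq S+W\Sigma W^\top-\Xi\Sigma\Xi^\top,\\
\norm{B_+}^2=\norm B^2-2\inner{W,\Delta\Sigma}+\norm V^2 .
\end{gathered}
\end{equation}
Let $\Pi$ be the orthogonal projection onto the subspace $\{u:\sup_tu^\top H_tu<\infty\}$. Then $\sum_t\norm{\Pi\bar G_t}^2<\infty$. Since $H_t$ increases from $H_0\succ0$,
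\begin{equation}\label{eq:closure}
t_n\to\infty\ \text{ and }\ \sup_nu_n^\top H_{t_n}u_n<\infty
\quad\Longrightarrow\quad u_n\text{ is bounded and }(I-\Pi)u_n\to0 .
\end{equation}

We claim that for every $\epsilon>0$ there is $C$ such that, for all large $t$ and all $y$,
\begin{equation}\label{eq:split}
\abs y^2\le\epsilon\abs{A_t^\top y}^2+C\abs{\Pi y}^2 .
\end{equation}
Otherwise there are times $t=t_n\to\infty$ and unit vectors $y_n$ with $A_{t+1}^\top y_n$ bounded and $\Pi y_n\to0$. Pass to a subsequence on which each singular value of $A_{t+1}$ converges in $[0,\infty]$. The components of $y_n$ along the left singular vectors with diverging singular values tend to zero. Discarding them and normalizing the preimage, we obtain unit vectors $w_n$ with $A_{t+1}w_n$ bounded and $\Pi A_{t+1}w_n\to0$.

By \eqref{eq:gd-id}, $A_tw_n$ and $W_t^\top w_n$ are bounded. Since $\Pi\bar G_t\to0$, also $\Pi A_tw_n\to0$. By the identity in \eqref{eq:Wlarge}, \eqref{eq:closure} applies to $u_n=A_t^{-\top}w_n$. Hence $1=u_n^\top A_tw_n\to0$, a contradiction.

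Applying \eqref{eq:split} to the columns of $V$ gives $\norm V^2\le\epsilon\norm{\Delta\Sigma}^2+o(1)$. For small $\epsilon$, \eqref{eq:gd-id} then gives $\norm{B_+}^2\le\norm B^2-c\norm W^2+C$ at all late times. Thus $\liminf f_t<\infty$. Fix $M>1+\liminf f_t$.

By \eqref{eq:closure} with $u_t=H_t^{-1}y$, the decreasing limit of $H_t^{-1}$ has range inside that of $\Pi$. Moreover, $(AA^\top)^{-1}\preceq(1+\norm W^2)H^{-1}$. So at times with $f\le M$, the matrix $\bar G$ is bounded and
\[
\norm{A^{-1}\bar G}^2\le o(1)\norm{\bar G}^2+C\norm{\Pi\bar G}^2=o(1).
\]
The parameters $[A_+,B_+]$ and $[I,W]+A^{-1}\bar G$ define the same predictor. At late times with $f\le M$, Taylor's theorem at $[I,W]$ therefore gives
\[
f_+\le f-\norm{\bar G}^2+C\norm{A^{-1}\bar G}^2\le f-\tfrac12\norm{\bar G}^2+C\norm{\Pi\bar G}^2 .
\]
The last term is summable. Starting from a sufficiently late time with $f\le M-1$, induction gives $f\le M$ forever and $\sum_t\norm{\bar G_t}^2<\infty$. Thus $H_t$ is bounded, so $\norm{\bar G}^2\ge cf$ and $\sum_tf_t<\infty$. Finally, $B-A\Xi=A\Delta\to0$, and the increments $V\Delta^\top$ of $A+B\Xi^\top$ are absolutely summable. So $A$ and $B$ converge. The limit of $A$ is invertible because $AA^\top\succeq H_0/(1+\norm W^2)$. \qed

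\subsection{One-step estimates for SGD}\label{app:one-step}

For the rest of Appendix~\ref{app:linear}, we assume the hypotheses of Theorem~\ref{thm:sgd}. They imply $\Sigma\succ0$ and $\Omega\succ0$. Let $\abs X,\abs Y\le L$. For the current sample $(x,y)$, put
\[
z=Wx,\quad r=z-y,\quad v=A^{-\top}r,\quad \delta=1+z^\top S^{-1}r .
\]
The update is $[A_+,B_+]=[A,B]+G$ with $G=v\,[z^\top,-x^\top]$, and $\E_tG=\bar G$. Using $Az=Bx$, we obtain $\det A_+=\delta\det A$ and
\begin{align}
H_+&=H+(\abs x^2+\abs z^2)\,vv^\top,\label{eq:H}\\
S_+&=S+rz^\top+zr^\top+\abs v^2zz^\top\succeq S+zz^\top-yy^\top,\label{eq:S}\\
W_+&=W-\delta^{-1}S^{-1}r\,(x+W^\top z)^\top .\label{eq:W}
\end{align}
Also $\norm{B_+}^2=\norm B^2-2z^\top r+\abs x^2\abs v^2$. With $\bar s=1+2L^2$, it follows that
\begin{equation}\label{eq:good}
s\ge\bar s\quad\Longrightarrow\quad S_+\succeq I\ \text{ and }\ \norm{B_+}^2\le\norm B^2-\abs z^2+L^2 .
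\end{equation}

Call a sequence $\chi_t\ge1$, determined by the samples through step $t$, \emph{tame} if $\P_t(\chi_t>a)\le Ca^{-c}$ for all $a\ge 1$, with deterministic $c,C$. Products and powers of tame sequences are tame. For suitable $c,C$ we have $\E_t\chi_t^c\le C$. For a predictable set $\mathcal T$ of times, the running product of $\chi_t^c/C$ over $\mathcal T$ is then a nonnegative supermartingale. It is almost surely bounded, so
\begin{equation}\label{eq:tame-sum}
\sum_{t\in\mathcal T,\ t<T}\log\chi_t\le C\,\abs{\mathcal T\cap[0,T)}+O(1).
\end{equation}

We define
\[
\Psi_t=(t+1+\norm{B_t}^2)\prod_{i=1}^m\max\{1,\lambda_i(S_t)^{-2}\},\qquad
\pi_t=\frac{\det H_{t+1}}{\det H_t}\ge1,\qquad \tau_t=\tr H_t^{-1}.
\]

\begin{lemma}\label{lem:step}
SGD is almost surely well-defined, and there is a tame sequence $\chi$ such that
\[
\text{(a) }\ \abs x^2+\abs z^2\ge\frac{1+\norm W^2}{\chi},\qquad
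\text{(b) }\ \Psi_+\le\chi\Psi,\qquad
\text{(c) }\ \pi\ge\frac h{\chi s^3},\qquad
\text{(d) }\ \tau-\tau_+\ge\frac{\tau^3}{\chi\pi}.
\]
\end{lemma}

\begin{proof}
We let $\chi$ change between lines. The law of $(x,y)$ is dominated by a multiple of Lebesgue measure on a product of balls. Bounding the volume of a slab gives two facts. First, $\abs{U\binom xy}\ge\norm U/\chi$ for a predictable matrix $U$. Second, $\abs{\alpha-q^\top y}\ge(\abs\alpha+\abs q)/\chi$ whenever $\alpha$ and $q$ depend only on the past and $x$.

Put $\zeta=z^\top S^{-1}z$. The second fact gives $\abs\delta\ge(1+\zeta)/\chi>0$, so $A_+$ is invertible. The first gives (a) and, for a predictable unit vector $u$,
\begin{equation}\label{eq:ur}
\abs{u^\top r}^2\ge(1+\abs{W^\top u}^2)/\chi .
\end{equation}

For (b), let $u$ be a unit eigenvector of $S$ for $s$. If $s\le h_0/2$, then $\abs{W^\top u}\ge1$ by \eqref{eq:Wlarge}, so $\zeta\ge(u^\top z)^2/s\ge1/(\chi s)$. In all cases, therefore, $\abs v^2\le2\zeta+2L^2/s\le\chi(1+\zeta)$. Let $a_{11},a_{12},a_{22}$ be the entries of $[z,r]^\top(S+I)^{-1}[z,r]$. Since $a_{12}^2\le a_{11}a_{22}$ and $a_{22}\le\abs v^2$, the rank-two update \eqref{eq:S} gives
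\[
\frac{\det(S_++I)}{\det(S+I)}=(1+a_{12})^2+a_{11}(\abs v^2-a_{22})\le2(1+a_{11}\abs v^2).
\]
Put $D=\det(I+S^{-1})$. Dividing by $\delta^2$ gives $D_+/D\le\chi(1+a_{11})/(1+\zeta)$. Now $a_{11}\le\zeta$, and also
\[
a_{11}\le\abs z^2=(A^{-\top}z)^\top Bx\le L\sqrt\zeta\,\norm B .
\]
With $\beta=t+1+\norm B^2$, we conclude that
\[
\Bigl(\frac{D_+}D\Bigr)^2\le\chi\min\Bigl\{1,\frac\beta{1+\zeta}\Bigr\},\qquad
\frac{\beta_+}\beta\le\chi\max\Bigl\{1,\frac{1+\zeta}\beta\Bigr\}.
\]
The product of these bounds is tame. Since $\Psi\le\beta D^2\le4^m\Psi$, this proves (b).

For (c), use \eqref{eq:H}, then (a), and finally \eqref{eq:ur} and \eqref{eq:Wlarge} with the same $u$:
\[
\pi=1+(\abs x^2+\abs z^2)\,(S^{-1}r)^\top(I+WW^\top)^{-1}S^{-1}r
\ge\frac{\abs{u^\top r}^2}{\chi s^2}\ge\frac h{\chi s^3}.
\]
For (d), the Sherman--Morrison formula gives $\tau-\tau_+=(\abs x^2+\abs z^2)\abs{H^{-1}v}^2/\pi$. Let $e$ be a unit eigenvector of $H$ for $h$. Since $AA^\top\preceq H$, we have $\abs{A^{-1}e}^2\ge1/h$. By \eqref{eq:ur},
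\[
\abs{H^{-1}v}^2\ge h^{-2}\abs{(A^{-1}e)^\top r}^2\ge h^{-3}/\chi .
\]
Now use (a) and $\tau\le m/h$.
\end{proof}

\subsection{Escape from the singular set}

\begin{lemma}\label{lem:escape}
Almost surely, $\liminf_ts_t/\sqrt t>0$ and $\sum_{t<T}\abs{z_t}^2=O(T)$.
\end{lemma}

\begin{proof}
Both $\abs z$ and $\abs v$ are bounded by polynomials in $\Psi$, and $\Psi_T>T$. So \eqref{eq:H} gives
\begin{equation}\label{eq:HPsi}
\tfrac1m\log\det H_T\le\log\tr H_T\le C\max_{t\le T}\log\Psi_t+O(1).
\end{equation}

\emph{Growth of $h_t$.} By Lemma~\ref{lem:step}(b), \eqref{eq:tame-sum}, and \eqref{eq:HPsi}, we have $\sum_{t<T}\log(\chi_t\pi_t)\le C_1T$ for some $C_1$ and all large $T$. The terms are nonnegative, so at least half of them satisfy $\chi_t\pi_t\le e^{2C_1}$. At these times, (d) gives $\tau_+^{-2}\ge\tau^{-2}+c$. Since $\tau$ never increases, $h_T\ge1/\tau_T\ge c\sqrt T$ for large $T$.

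\emph{Polynomial growth of $H_t$.} Let $\mathcal T=\{t:s_t<\bar s\}$ and $n_T=\abs{\mathcal T\cap[0,T)}$. Outside $\mathcal T$, \eqref{eq:good} gives $\Psi_+\le(1+C/(t+1))\Psi$. Hence $\log\Psi_T\le Cn_T+C\log T+O(1)$. Combining this with (c), \eqref{eq:tame-sum}, and \eqref{eq:HPsi} yields
\[
\sum_{t\in\mathcal T,\ t<T}\log h_t-Cn_T-O(1)\le\log\det H_T\le Cn_T+C\log T+O(1).
\]
Because $h_t\to\infty$, this forces $n_T=O(\log T)$. Thus $\norm{S_T}\le\tr H_T\le T^{O(1)}$.

\emph{Growth of $s_t$.} Fix a unit vector $u$. By the bounded density, there is $M$ such that $\E_te^{L^2-(u^\top z)^2}\le1/2$ whenever $1+\abs{W^\top u}^2\ge M$. Otherwise $u^\top Su\ge h/M$ by \eqref{eq:Wlarge}. Let $J_t$ be the average of $e^{-u^\top S_tu}$ over the unit sphere. Then \eqref{eq:S} gives
\[
\E_tJ_{t+1}\le\tfrac12J_t+e^{L^2-h_t/M}.
\]
Fix $a>0$ and let $\mathcal E_t$ be the event that $h_j\ge a\sqrt j$ for all $j<t$. The event $\mathcal E_{t+1}\subseteq\mathcal E_t$ is known before step $t$, so iterating gives $\E[J_t\mathbf 1_{\mathcal E_t}]=O(e^{-a\sqrt t/M})$. By Borel--Cantelli, $J_t\le e^{-a\sqrt t/(2M)}$ eventually on $\bigcap_t\mathcal E_t$. Almost every trajectory lies in this event for some rational $a>0$.

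On the other hand, $u^\top S_tu\le2s_t+2$ for all $u$ within distance $\norm{S_t}^{-1/2}$ of a unit eigenvector for $s_t$. Hence $J_t\ge t^{-O(1)}e^{-2s_t}$, which proves the first claim. The second follows by summing \eqref{eq:good}.
\end{proof}

\subsection{Convergence of the predictor}

\begin{lemma}\label{lem:predictor}
Almost surely, $\norm{S_t}=O(\sqrt t)$ and $\Delta_t=\tO(t^{-1/4})$.
\end{lemma}

\begin{proof}
Put $\varphi=1+f\asymp1+\norm W^2$. By \eqref{eq:W},
\[
\varphi_+-\varphi\le-\delta^{-1}\inner{\bar G,G}+C\delta^{-2}\varphi\,(1+\abs z^2)\abs{S^{-1}r}^2 .
\]
Since $r-\Delta x$ is bounded and $\norm{\bar G}\ge c\norm{S^{-1/2}\Delta}$, we have $\abs{S^{-1}r}^2\le C\norm{\bar G}^2/s+C/s^2$. If $\varphi\le M$, then also $\abs{\delta-1}\le C_M/s$ and $\norm G\le C_M/\sqrt s$. When $\varphi\le M$ and $s$ is sufficiently large in terms of $M$, Young's inequality therefore gives
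\begin{equation}\label{eq:logdescent}
\log\varphi_+-\log\varphi\le-\frac{\norm{\bar G}^2}{2\varphi}+\xi+C_0\frac{1+\abs z^2}{s^2},
\qquad
\xi=-\frac{\inner{\bar G,G-\bar G}+\frac14\norm{\bar G}^2}\varphi .
\end{equation}
Here $C_0$ does not depend on $M$.

Fix $\epsilon\in(0,1/10)$ and an integer $M$. Let $\xi_t^M=\xi_t\mathbf 1\{\varphi_t\le M,\ s_t\ge t^{1/2-\epsilon}\}$. On this event, $\abs{\inner{\bar G,G-\bar G}}\le C_M\norm{\bar G}/\sqrt s$. Hoeffding's lemma thus gives $\E_t\exp(T^{1/2-2\epsilon}\xi_t^M)\le1$ for $t\ge T$ and $T$ large. By Markov's inequality, a union bound, and Borel--Cantelli, almost surely for every $M$ and all large $T$,
\begin{equation}\label{eq:window}
\max_{T\le a\le b\le4T}\ \sum_{a\le t<b}\xi_t^M\le\theta_T\coloneqq T^{-1/2+3\epsilon}.
\end{equation}

Lemma~\ref{lem:step}(a), Lemma~\ref{lem:escape}, and \eqref{eq:tame-sum} give $\sum_{t<T}\log\varphi_t=O(T)$. Together with Lemma~\ref{lem:escape}, this gives a random $M_1$ such that, for all large $T$,
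\[
\min_{T\le t\le2T}\log\varphi_t\le M_1,\qquad \sum_{T\le t<4T}C_0\frac{1+\abs{z_t}^2}{s_t^2}\le M_1 .
\]
Take $M>e^{2M_1+1}$. Starting at the minimizing time, \eqref{eq:logdescent} and \eqref{eq:window} show by induction that $\varphi_t\le M$ through time $4T$. Hence $W_t$ is bounded. Then $\tr(H_+-H)=\norm G^2=O(t^{-1/2})$, so $\norm{S_t}=O(\sqrt t)$.

The right side of \eqref{eq:logdescent} is now at most $-ct^{-1/2}\log\varphi+\xi+O(1/t)$. On $[T,4T]$, it is at most $\xi-cT^{-1+3\epsilon}$ whenever $\log\varphi\ge\theta_T$. By \eqref{eq:window} and boundedness, $\log\varphi$ must fall below $\theta_T$ during $[T,2T]$. Summing from its last visit below $\theta_T$ gives $\log\varphi_t\le3\theta_T$ on $[2T,4T]$. Since $\epsilon$ was arbitrary, $f_t=\tO(t^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:limit}

We use the following consequence of the martingale convergence theorem and Kronecker's lemma. Suppose martingale differences have a predictable bound that is almost surely $\tO(t^a)$. Then their partial sums are $\tO(T^{a+1/2})$ if $a>-1/2$ and converge if $a<-1/2$. All increment bounds below are uniform over the current sample, so they are predictable.

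\emph{Existence of a solution to \eqref{eq:fixed}.} For $U\succ0$, the inverse of the map $\{U,\cdot\}$ is $Q\mapsto\int_0^\infty e^{-aU}Qe^{-aU}\,da$, which preserves positive definiteness and semidefiniteness. Let $P(S)$ solve $\{\Lambda,P\}=S$. For $S\succeq0$ of trace one, solve $\{P(S)+\epsilon I,U\}=\Omega$ and map $S$ to $U/\tr U$. This map has a fixed point by Brouwer's theorem. Letting $\epsilon\to0$ along a subsequence gives $S\succeq0$ of trace one with $\{P(S),S\}=a\Omega$. Taking traces gives $a\tr\Omega=4\tr(\Lambda P(S)^2)>0$. If $Su=0$, then $u^\top\Omega u=0$, so $S\succ0$. Rescaling gives a positive definite solution. Fix any such solution $(S_\star,P_\star)$.

\emph{Two summation identities.} Put $Q_t=\Delta_t\Sigma\Delta_t^\top\succeq0$ and $P_T=\sum_{t<T}Q_t$. By Lemmas~\ref{lem:escape} and~\ref{lem:predictor}, $Q_t=\tO(t^{-1/2})$ and all singular values of $A_t$ have order $t^{1/4}$. Recall that $\E_t[rx^\top]=\Delta\Sigma$.

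Let $Z=S\Delta=A^\top(B-A\Xi)=\tO(t^{1/4})$ and $\Upsilon=I+\Xi^\top\Xi$. With $w=x+\Xi^\top z$,
\begin{align*}
Z_+-Z&=-rw^\top+zr^\top\Delta-\abs v^2zw^\top=(y-\Xi x)x^\top\Upsilon+\tO(t^{-1/4}),\\
\E_t[Z_+-Z]&=-\Delta\Sigma\Upsilon+\tO(t^{-1/2}).
\end{align*}
Thus $Z\Upsilon^{-1}Z^\top=\tO(t^{1/2})$ has increments of size $\tO(t^{1/4})$ with conditional mean $\Omega-\{S,Q\}+\tO(t^{-1/4})$. Summing gives
\begin{equation}\label{eq:sum1}
\sum_{t<T}\{S_t,Q_t\}=T\,\Omega+\tO(T^{3/4}).
\end{equation}
Next, let $N=(A+B\Xi^\top)\Lambda=A(I+\Delta\Xi^\top\Lambda)$. Then
\begin{equation}\label{eq:N}
N_+-N=v(\Delta x)^\top\Lambda=\tO(t^{-1/2}),\qquad \E_t[N_+-N]=AS^{-1}Q\Lambda .
\end{equation}
So $N^\top N=S+\tO(t^{1/4})$ has increments of size $\tO(t^{-1/4})$ with conditional mean $\{\Lambda,Q\}+\tO(t^{-3/4})$. Summing gives
\begin{equation}\label{eq:sum2}
S_T=\hat S_T+\tO(T^{1/4}),\qquad \hat S_T\coloneqq\{\Lambda,P_T\}.
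\end{equation}
In particular, \eqref{eq:sum1} also holds with $\hat S_t$ in place of $S_t$.

\emph{The limit of $S_t/\sqrt t$.} Put $P_t'=P_\star\sqrt t$, $S_t'=S_\star\sqrt t$, and $Q_t'=P_{t+1}'-P_t'\succeq0$. Then $\{S_t',Q_t'\}=\Omega+O(1/t)$. Consider
\[
E=P-P',\qquad \Phi=\tr\bigl((\hat S+S')E^2\bigr).
\]
Up to an error $\tO(t^{-1/2})$, the increment of $\Phi$ is
\[
\tr\bigl(\{\Lambda,Q+Q'\}E^2\bigr)+\tr\bigl(E\,\{\hat S+S',Q-Q'\}\bigr).
\]
Since $\hat S-S'=\{\Lambda,E\}$, we have
\[
\{\hat S+S',Q-Q'\}=2\{\hat S,Q\}-2\{S',Q'\}-\bigl\{\{\Lambda,E\},Q+Q'\bigr\}.
\]
Substituting and using $\{E,\{\Lambda,E\}\}=\{\Lambda,E^2\}+2E\Lambda E$ yields
\[
\Phi_+-\Phi=2\tr\bigl(E\,(\{\hat S,Q\}-\{S',Q'\})\bigr)-2\tr\bigl(E\Lambda E\,(Q+Q')\bigr)+\tO(t^{-1/2}).
\]
The second trace is nonnegative. In the first, $E=\tO(t^{1/2})$ has increments $\tO(t^{-1/2})$, and the other factor has partial sums $\tO(T^{3/4})$. Summation by parts gives $\Phi_T\le\tO(T^{5/4})$. Since $\hat S_T+S_T'\succeq c\sqrt T\,I$ eventually,
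\begin{equation}\label{eq:rate}
E_T=\tO(T^{3/8}),\qquad S_T=S_\star\sqrt T+\tO(T^{3/8}).
\end{equation}
This holds for any solution of \eqref{eq:fixed}, so the solution is unique. Since $R(\Gamma(t))=\tr Q_t$, part 1 follows.

\emph{The rotation.} The matrix $S_\star K$ is skew-symmetric. Hence so is $S_\star^{1/2}KS_\star^{-1/2}$, and $e^{aK}$ is bounded in $a\in\R$ and preserves the quadratic form $S_\star$. Put
\[
\Theta=\tfrac12S_\star^{-1}P_\star\Lambda=\tfrac14I+K,\qquad
F_t=(I-t^{-1/2}S_\star^{-1}E_t\Lambda)\,t^{-\Theta}.
\]
Then $t^{-\Theta}=O(t^{-1/4})$, and $F_{t+1}=t^{-\Theta}+\tO(t^{-3/8})$ is known before step $t$. Since $Q_t'=P_\star/(2\sqrt t)+O(t^{-3/2})$, equations \eqref{eq:N} and \eqref{eq:rate} give
\begin{align*}
F_+-F&=-t^{-1/2}S_\star^{-1}Q\Lambda\,t^{-\Theta}+\tO(t^{-11/8}),\\
\E_t[N_+-N]&=t^{-1/2}NS_\star^{-1}Q\Lambda+\tO(t^{-7/8}).
\end{align*}
The increment of $NF$ is $(N_+-N)F_++N(F_+-F)=\tO(t^{-3/4})$. The leading terms of its conditional mean cancel, leaving $\tO(t^{-9/8})$. Therefore $N_tF_t$ converges to some $A_\infty$. Since $A_tt^{-\Theta}=N_tF_t+o(1)$, we obtain \eqref{eq:spiral}, and \eqref{eq:rate} gives $A_\infty^\top A_\infty=S_\star$.

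If $K=0$, then $P_\star$ commutes with $\Lambda$, and so does $\Omega=2\Lambda P_\star^2$. Conversely, if $\Omega$ commutes with $\Lambda$, then $P_\star=(\Lambda^{-1}\Omega/2)^{1/2}$ solves \eqref{eq:fixed} and gives $K=0$. \qed

\subsection{Proof of Theorem~\ref{thm:damping}}\label{app:damping}

Let $\tilde K=S_\star^{1/2}KS_\star^{-1/2}$ have nonzero eigenvalues $\pm i\omega_1,\dots,\pm i\omega_n$. Suppose first that $n\ge1$ and that the $\omega_j$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, $a\mapsto e^{a\tilde K}$ generates a minimal flow on the torus $\mathbb T$ of independent rotations in the $n$ invariant planes. Write $A_\infty=OS_\star^{1/2}$ with $O$ orthogonal. Then
\[
t^{-1/4}A_t=O\,e^{\tilde K\log t}S_\star^{1/2}+o(1).
\]
Let $U$ make one full turn in a single invariant plane. This loop generates the nontrivial group $\pi_1(SO(m))$, so the loop $OUS_\star^{1/2}$ is not contractible in $GL_m(\R)$. If none of its matrices had a negative real eigenvalue, the straight-line homotopy to $I$ would contract it. Hence, for some $c>0$, the matrix $OUS_\star^{1/2}$ has an eigenvalue with real part below $-c$ for all $U$ in a nonempty open subset of $\mathbb T$.

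By minimality and compactness, there are $a_0,a_1>0$ such that every orbit segment of length $a_0$ spends an interval of length $a_1$ in this subset. Applied to $\log t\in[\log T-a_0,\log T]$, this gives a fixed positive fraction of the integers $t\le T$. The spectrum is uniformly continuous on bounded sets, and $\Gamma_2=I-\sqrt\eta A$. This proves the density claim. If $\mu$ is an eigenvalue of $\Gamma_2$ with $\operatorname{Re}\mu>1$, then $\abs{1-\lambda+\lambda\mu}>1$ for every $\lambda>0$.

It remains to verify the condition on the frequencies. For $m\le3$ there is at most one, and the condition is just $K\ne0$. In general, diagonalize $\Lambda=\operatorname{diag}(\lambda_i)$. For $S\succ0$, define $K(S)$ by
\[
\bigl(4S\,K(S)\bigr)_{ij}=S_{ij}\,\frac{\lambda_j-\lambda_i}{\lambda_i+\lambda_j},
\]
so that $K=K(S_\star)$. Let $n\ge1$ now be the largest number of disjoint index pairs with $\lambda_i\ne\lambda_j$. Expanding principal Pfaffians shows that $K(S)$ has rank at most $2n$. Its eigenvalues are thus $\pm i\omega_1,\dots,\pm i\omega_n$, some possibly zero, together with $m-2n$ zeros.

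For nonzero $q\in\mathbb Z^n$, multiply the sums $\sum_j\pm q_j\omega_{\sigma(j)}$ over all choices of signs and all permutations $\sigma$. The product is a symmetric polynomial in the $\omega_j^2$, so it is a rational function of $S$. To see that it is not identically zero, let $S$ have unit diagonal, entries $e_j\in(0,1)$ on $n$ such disjoint pairs, and zeros elsewhere. Then $\omega_j$ is a fixed positive multiple of $e_j/\sqrt{1-e_j^2}$, and these values can be chosen independent over $\mathbb Q$. Hence the condition fails only on a null set of matrices $S$. We take $\mathcal N$ to be the image of this set under the polynomial map $S\mapsto\frac12\{S,P(S)\}$, which is again null. \qed

\section{Proofs for ReLU DEQs}\label{app:relu}

In this appendix $A=I-\Gamma_2$, without rescaling. Let $B_i$ be the $i$th row of $\Gamma_1$ and $U_j$ the $j$th column of $\Gamma_3$. Define
\[
b_i=\abs{A_{i\cdot}}^2+\abs{B_i}^2,\qquad
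\gamma_j=\abs{U_j}^2+
\begin{cases}
\abs{A_{\cdot j}}^2&\text{for implicit differentiation},\\
2A_{jj}&\text{for JFB}.
\end{cases}
\]

\subsection{Two conservation laws per neuron}

\begin{lemma}\label{lem:laws}
Every step of \eqref{eq:relu-update} satisfies
\[
b_i^+-b_i=\eta^2v_i^2(\abs x^2+\abs z^2),\qquad \gamma_j^+-\gamma_j\ge\eta^2z_j^2\abs r^2 .
\]
\end{lemma}

\begin{proof}
The first-order change in $b_i$ is $2\eta v_i(A_{i\cdot}z-B_ix)$. It vanishes because $A_{i\cdot}z=B_ix$ for active $i$ and $v_i=0$ otherwise. The first-order change in $\gamma_j$ is $2\eta z_j((A^\top v)_j-U_j^\top r)$ for implicit differentiation and $2\eta z_j(v_j-U_j^\top r)$ for JFB. It vanishes by the definition of $v$ for active $j$, and because $z_j=0$ otherwise. The second-order terms give the claim.
\end{proof}

In particular, gradient flow conserves each $b_i$ and so keeps $\Gamma_2$ bounded for as long as it exists.

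\subsection{Proof of Theorem~\ref{thm:relu}}

We consider only steps before breakdown and before $\norm A$ first exceeds $\rho$. At these steps,
\begin{equation}\label{eq:compare}
0\le b_i-\abs{B_i}^2\le\rho^2,\qquad \abs[\big]{\gamma_j-\abs{U_j}^2}\le2\rho^2 .
\end{equation}
Put $\theta=\rho^{p-2}\le\rho$. Under either backward rule, $\abs v\ge\abs{U_j^\top r}/\theta$ for every active $j$. We define an event, called a hit, that has constant probability at each informative step. We then bound the number of hits deterministically.

\emph{Hits.} Assumption 2 gives $\ell(0,y)-\ell(\hat y,y)\le C\min\{\abs{\hat y},1\}$. So there is $c_1>0$ with $\P_t(\abs{\hat y}\ge c_1)\ge c_1$ at every informative step. By Assumption 1 and compactness of the sphere, there is $c_2>0$ such that $\P(\abs{u^\top X}<c_2)\le c_1/(2m+2)$ for all unit $u$. With conditional probability at least $c_1/2$, therefore,
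\[
\abs{\hat y}\ge c_1,\qquad \abs x\ge c_2,\qquad \abs{B_ix}\ge c_2\abs{B_i}\ \text{ for all }i .
\]
On this event, let $\mu=\max_{j\in\mathcal I}\abs{U_j}>0$ and let $u$ be the direction of a maximizing column. Both $u$ and $\hat y$ are determined before the label is seen. An informative step is a \emph{hit} if the displayed event holds and $\abs{u^\top r}\ge\kappa$. By Assumption 3, this has conditional probability at least $c_1\kappa/2$.

A hit has \emph{type} $(i,j)$ if $i$ maximizes $\abs{v_i}$ and $j$ maximizes $z_j$. Both indices are active. Since $\abs{\hat y}\le\sqrt m\,\mu\abs z$ and $B_ix=A_{i\cdot}z$, we have
\begin{equation}\label{eq:hit1}
\mu\ge\abs{U_j},\qquad \mu\abs z\ge c,\qquad \abs z\ge c\abs{B_i}/\rho .
\end{equation}
Also $\abs v\ge\kappa\mu/\theta$ and $\abs r\ge\kappa$. Lemma~\ref{lem:laws} and \eqref{eq:relu-update} then give
\begin{equation}\label{eq:hit2}
b_i^+-b_i\ge\frac{c\eta^2\mu^2(1+\abs z^2)}{\theta^2},\qquad
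\gamma_j^+-\gamma_j\ge c\eta^2\abs z^2,\qquad
\norm{A_+-A}^2\ge\frac{c\eta^2\mu^2\abs z^2}{\theta^2}.
\end{equation}
We count the hits of one fixed type. Recall that $b_i$ and $\gamma_j$ never decrease.

\emph{Hits with $b_i<2\rho^2$.} If $\mu^2\ge\theta$, then $b_i$ increases by at least $c\eta^2/\theta$. If $\mu^2<\theta$, then $\abs{\gamma_j}\le3\rho^2$ by \eqref{eq:compare} and $\abs z^2\ge c/\theta$ by \eqref{eq:hit1}, so $\gamma_j$ increases by at least $c\eta^2/\theta$. Each case occurs at most $1+C\theta\rho^2/\eta^2$ times.

\emph{Hits with $b_i\ge2\rho^2$.} Put $\beta=b_i/\rho^2\ge2$ and $\alpha=\gamma_j/\rho^2-2\ge-4$. By \eqref{eq:compare} and \eqref{eq:hit1}, $\abs z^2\ge c\beta$ and $\mu^2\ge\rho^2\alpha$. For $\delta=c\min\{1,\eta^2/\rho^2\}$ with $c\le1$ sufficiently small, \eqref{eq:hit2} gives
\[
\alpha_+\ge\alpha+\delta\beta,\qquad \beta_+\ge\beta+\delta\alpha\beta,\qquad \norm{A_+-A}^2\ge\delta\alpha\beta\rho^2 .
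\]
After $\lceil3/\delta\rceil$ such hits, $\alpha\ge2$. From then on $q=\alpha\beta\ge4$ never decreases, and each hit gives
\[
q_+\ge q+\delta(\beta^2+\alpha^2\beta)\ge q+\delta q^{4/3},
\]
because $q^{4/3}=(\beta^2)^{1/3}(\alpha^2\beta)^{2/3}$. So at most $1+2^{-l/3}/\delta$ hits occur with $q\in[2^l,2^{l+1})$. Summing over $l\le\log_2(4/\delta)$, at most $C/\delta$ hits occur with $q\le4/\delta$. A hit with $q>4/\delta$ has $\norm{A_+-A}>2\rho$, so $\norm{A_+}>\rho$ and it is the last one.

\emph{Conclusion.} Summing over the $m^2$ types, there are at most $n_0=C(1+\rho^p/\eta^2)$ hits. Comparison with a binomial variable and the Chernoff bound give
\[
\P(N_\rho\ge n)\le\P\bigl(\mathrm{Bin}(n,c_1\kappa/2)\le n_0\bigr)\le e^{-cn},\qquad n\ge4n_0/(c_1\kappa).
\]
By Borel--Cantelli, almost surely $N_\rho\le C\rho^p/\eta^2$ for all large integers $\rho$. If training never breaks down and all late steps are informative, then $\norm{A_t}$ exceeds $\rho$ by time $N_\rho+O(1)$. Thus $\max_{t\le T}\norm{A_t}\ge c(\eta^2T)^{1/p}$ for large $T$. Finally, moving $z$ far along the longest row of $\Gamma_2$ shows that
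\[
\norm{g_\Gamma(x,\cdot)}_{\mathrm{Lip}}\ge\norm{\Gamma_2}/\sqrt m\ge\norm A/\sqrt m-1
\]
for every $x$, which completes the proof. \qed

\end{document}
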